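\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Sm}{\mathbb{S}_m}
\newcommand{\ngl}{N^{-\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Saturation of the Bernstein Polynomial Model for Grouped Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ is grouped into $N\to\infty$ classes and fitted by the Bernstein polynomial model of degree $m$, a mixture of $m+1$ beta densities. Counting parameters suggests that the model reproduces the histogram once $m=N-1$. We show that, with probability tending to one, this takes degree at least $\{1-o(1)\}N^2/\log(nN)$, for any nonrandom classes and any density bounded away from zero. Suppose further that the classes are equal, that $N$ lies between two powers of $n$ with exponents in $(0,1)$, and that the density is sufficiently smooth. Then the least degree giving an exact fit is $\pi^2N^2/[4\{\log(n/N)+O_P(1)\}]$, and this is also the threshold for uniqueness of the maximum likelihood estimate. At $u^2$ times this degree, $0<u\le1$, the deviance divided by $N$ converges to $\sqrt{1-u^2}-u\arccos u$. The same function gives the exact Hellinger loss of the fitted class probabilities, and the almost parametric rate stated for them by Guan (2015) fails. It also describes the progress of the EM algorithm started from a close approximation of the true density.
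\end{abstract}

\section{Introduction}
Continuous measurements are often available only as counts in $N$ class intervals. When a regular model with $m$ free parameters is fitted to such counts, the deviance has $N-1-m$ degrees of freedom, the chi-square loss of the fitted probabilities is about $m/n$, and the model is saturated at $m=N-1$. These facts guide both the testing of fit and the choice of model size.

The Bernstein polynomial model consists of the mixtures of the beta$(j+1,m-j+1)$ densities, $j=0,\ldots,m$. Its approximation power was established by \citet{Lorentz}, and its likelihood estimate for raw data was studied by \citet{Ghosal} and \citet{Guan14}. \citet{Guan15} extended the method to grouped data. Section 2.2 of that paper describes the estimate by equating the fitted class probabilities with the relative frequencies, and notes that this system is hard to solve under the nonnegativity constraints. Its Theorem 2(ii) states that the likelihood has a unique maximizer, and its Theorem 6 states that the chi-square loss of the fitted probabilities is at most $(\log n)^2/n$. These statements cannot all hold in general, because the relative frequencies have loss about $N/n$. To see what does hold, one must know when the system is solvable and how much of the histogram is fitted when it is not.

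The link between exact fit and nonuniqueness in mixture models is classical \citep{Lindsay,LR}. \citet{Wood} computed the proportion of distributions on a finite set that are binomial mixtures, and Bernstein polynomials have long been used for shape-preserving interpolation \citep[see, for example,][]{Costantini}. It is also known that nonnegativity regularizes mixture likelihoods. \citet{PW} bound the number of fitted components, and \citet{ZV} study the likelihood ratio and the chi-square loss, in both cases for a fixed kernel. Closest to the present work is that of \citet{Vinayak} on binomial mixtures with $m$ trials. They bound the Bernstein coefficients of Chebyshev polynomials and obtain the resolution $(m\log n)^{-1/2}$ up to constants. We know of no earlier determination of the degree at which a random histogram is fitted exactly, or of the limiting deviance on that scale.

In this paper we prove that saturation needs degree at least about $N^2/\log(nN)$, for arbitrary classes and any density bounded away from zero. For equal classes, polynomially growing $N$ and $n/N$, and smooth positive densities, we find the saturation degree with relative error $O(1/\log n)$. In the same setting we find the exact first-order deviance and Hellinger loss at every fixed multiple of that degree. None of the limits depends on the density.

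The reason can be stated briefly. Near a point $x$, the beta kernels damp an oscillation of frequency $\omega$ by the factor $\exp\{-\omega^2x(1-x)/(2m)\}$. The histogram carries noise of relative size $(N/n)^{1/2}$ at all frequencies up to $\pi N$. Nonnegative proportions can therefore reproduce the noise only where $\omega^2x(1-x)\le m\log(n/N)$. Counting dimensions by the area of such a region is an idea from signal analysis \citep{LP}. We make it rigorous here by constructing a mixture that fits the noise inside the region, together with a dual certificate showing that no mixture does appreciably better.

Section \ref{sec:fit} treats exact fit and uniqueness. Section \ref{sec:loss} gives the deviance and the loss of the estimate and of the EM iterates. Section \ref{sec:select} draws a consequence for degree selection, and Section \ref{sec:example} gives examples. All proofs are in the Appendix.

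\section{Likelihood for grouped data and exact fit}\label{sec:fit}
\subsection{The model and its saturation degree}
Let $B_{mj}(x)=\binom mjx^j(1-x)^{m-j}$ and $\beta_{mj}=(m+1)B_{mj}$, and let $\Sm$ be the set of probability vectors $\bm p=(p_0,\ldots,p_m)$. The model of degree $m$ consists of the densities $f_m(x;\bm p)=\sum_jp_j\beta_{mj}(x)$ with $\bm p\in\Sm$. The models are nested, because
\begin{equation}\label{eq:elevate}
\beta_{mj}=\frac{m+1-j}{m+2}\,\beta_{m+1,j}+\frac{j+1}{m+2}\,\beta_{m+1,j+1}.
\end{equation}
Take nonrandom classes $I_i=(t_{i-1},t_i]$ with $0=t_0<\cdots<t_N=1$. Of $n$ independent observations from a density $f$ on $[0,1]$, let $n_i$ fall in $I_i$. Put
$$Y_i=\frac{n_i}{n},\qquad \theta_i=\int_{I_i}f,\qquad a_{ij}=\int_{I_i}\beta_{mj},\qquad \theta_i(\bm p)=\sum_{j=0}^ma_{ij}p_j .$$
A maximum Bernstein likelihood estimate (MBLE) $\tilde{\bm p}$ maximizes $\ell_G(\bm p)=\sum_in_i\log\theta_i(\bm p)$ over $\Sm$. Equivalently, it minimizes the \emph{deviance} $2nD(\bm p)$, where
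$$D(\bm p)=\sum_{i=1}^NY_i\log\frac{Y_i}{\theta_i(\bm p)}.$$
We define the \emph{saturation degree} by
$$m^*=\min\{m:\ \bm\theta(\bm p)=\bm Y\ \text{for some}\ \bm p\in\Sm\},\qquad\min\emptyset=\infty .$$
By \eqref{eq:elevate}, the system in Section 2.2 of \citet{Guan15} is solvable exactly when $m\ge m^*$.

\subsection{Uniqueness of the estimate}
The first result adapts the zero-counting argument of \citet{LR}. It reduces the question of uniqueness to the size of $m^*$.

\begin{theorem}\label{thm:unique}
Suppose that no class is empty. If $m<m^*$, then the MBLE is unique and has at most $N-1$ nonzero proportions. If $m\ge m^*+N$, then there are infinitely many MBLE's.
\end{theorem}

\subsection{The size of the saturation degree}
All limits are taken as $n\to\infty$ with $f$ fixed. We begin with a lower bound that no choice of classes can avoid.

\begin{theorem}\label{thm:any}
Suppose that $f\ge\delta>0$ and $N\to\infty$, the classes being otherwise arbitrary. Then for every $\epsilon\in(0,1)$,
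$$P\Big\{m^*>(1-\epsilon)\frac{N^2}{\log(nN)}\Big\}\to1 .$$
\end{theorem}

For the sharp results we write $L=\log(n/N)$ and use two conditions.
\begin{itemize}
\item[(A)] The classes are equal, $t_i=i/N$, and $n^{\gamma}\le N\le n^{\gamma'}$ for some constants $0<\gamma\le\gamma'<1$. Also $0<\delta\le f\le M<\infty$.
\item[(B)] The density $f$ has $r$ continuous derivatives on $[0,1]$ for an integer $r>1/(2\gamma)$.
\end{itemize}
Under (A), $L$, $\log N$ and $\log n$ have the same order, and with probability tending to one no class is empty.

\begin{theorem}\label{thm:sat}
(i) Under (A) there is a constant $C_0$ such that
$$P\Big\{m^*>\frac{\pi^2N^2}{4(L+C_0)}\Big\}\to1 .$$
(ii) Under (A) and (B) there is a constant $C_0$ such that
$$P\Big\{m^*\le\frac{\pi^2N^2}{4(L-C_0)}\Big\}\to1 .$$
\end{theorem}

\begin{remark}
Since $N=o(N^2/L^2)$, the gap of $N$ degrees in Theorem \ref{thm:unique} is absorbed by enlarging $C_0$. So under (A) and (B), with probability tending to one, the MBLE is unique at all degrees up to $\pi^2N^2/\{4(L+C_0)\}$ and at no degree above $\pi^2N^2/\{4(L-C_0)\}$. This determines the range of validity of the uniqueness statement in Theorem 2(ii) of \citet{Guan15}. The range extends far beyond $m=N-1$, the last degree at which $\bm p$ is identifiable.
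\end{remark}

\section{Deviance and Loss of the Density Estimate}\label{sec:loss}
Let $H^2(\bm a,\bm b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$, and define
\begin{equation}\label{eq:Phi}
\Phi(u)=\int_0^1\Big(1-\frac{u}{2\sqrt{x(1-x)}}\Big)_+dx=
\begin{cases}\sqrt{1-u^2}-u\arccos u,&0\le u\le1,\\ 0,&u>1.\end{cases}
\end{equation}
The integral is evaluated by substituting $x=\sin^2(\phi/2)$. On $[0,1]$ the function $\Phi$ decreases strictly from 1 to 0.

\begin{theorem}\label{thm:curve}
Assume (A) and (B), and let $4mL/(\pi^2N^2)\to u^2$ with $0<u<\infty$. If $\hat{\bm p}$ is any MBLE, then
\begin{align}
2nD(\hat{\bm p})&=N\{\Phi(u)+o_P(1)\},\label{eq:dev}\\
4nH^2(\bm\theta(\hat{\bm p}),\bm\theta)&=N\{1-\Phi(u)+o_P(1)\},\label{eq:hell}
\end{align}
and
\begin{equation}\label{eq:chi}
\int_0^1\frac{\{f_m(x;\hat{\bm p})-f(x)\}^2}{f(x)}dx\ \ge\ \sum_{i=1}^N\frac{\{\theta_i(\hat{\bm p})-\theta_i\}^2}{\theta_i}\ \ge\ \frac Nn\{1-\Phi(u)-o_P(1)\}.
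\end{equation}
\end{theorem}

Thus $N\{1-\Phi(u)\}$ takes the place of the number of parameters, both in the deviance and in the loss. The classical count $N-1-m$ is negative throughout this regime.

We next ask how quickly the EM algorithm of \citet{Guan15},
$$p_j^{(s+1)}=p_j^{(s)}\sum_{i=1}^N\frac{Y_ia_{ij}}{\theta_i(\bm p^{(s)})},\qquad s=0,1,\ldots,$$
approaches this fit. By Theorem 1 of \citet{Lorentz}, normalized as in Theorem 1 of \citet{Guan15}, a positive density with $r$ continuous derivatives lies within uniform distance $O(m^{-r/2})$ of the model. Apply this to $(f-\delta/2)/(1-\delta/2)$ and mix the result with the uniform density, whose proportions are all equal. Under (A) and (B), for $m\asymp N^2/L$, we obtain a nonrandom $\bm p^0\in\Sm$ with
\begin{equation}\label{eq:p0}
\min_j\,(m+1)p^0_j\ge\delta/2,\qquad \sup_x|f_m(x;\bm p^0)-f(x)|=o(n^{-1/2}).
\end{equation}
In general $\bm p^0$ depends on the unknown $f$. For the uniform density it can be taken to be the usual start with equal proportions.

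\begin{theorem}\label{thm:em}
Under the conditions of Theorem \ref{thm:curve}, start the EM algorithm at a nonrandom $\bm p^0$ satisfying \eqref{eq:p0}. Let the number of iterations $s$ satisfy $(\log s)/L\to a\in(0,\infty)$. Then \eqref{eq:dev}--\eqref{eq:chi} hold for $\hat{\bm p}=\bm p^{(s)}$, with $u$ replaced by $u\sqrt{\min(a,1)}$.
\end{theorem}

\begin{remark}
If $u\le1$ and $a<1$, then $\ell_G(\bm p^{(s)})$ falls short of the maximum by $\frac N2\{\Phi(u\sqrt a)-\Phi(u)+o_P(1)\}$, a positive fraction of $N$. So from this start $(n/N)^{1+o(1)}$ iterations are necessary and sufficient to come within $o_P(N)$ of the maximum. The regularizing effect of stopping EM early is well recognized \citep[see, for example,][]{Mordant}. Theorem \ref{thm:em} gives its exact size in this setting.
\end{remark}

\section{Model Degree Selection}\label{sec:select}
Let $\ell_\tau$ be the maximum of $\ell_G$ at degree $m_0+\tau$, for $\tau=0,\ldots,k$. The change-point method of \citet{Guan14,Guan15} selects the degree $m_0+\hat\tau$, where $\hat\tau$ is the smallest maximizer over $1\le\tau\le k$ of
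$$R(\tau)=k\log\frac{\ell_k-\ell_0}{k}-\tau\log\frac{\ell_\tau-\ell_0}{\tau}-(k-\tau)\log\frac{\ell_k-\ell_\tau}{k-\tau}.$$
We take $\log0=-\infty$ and omit the last term when $\tau=k$. With grouped data and exact maximization, a wide range of candidates makes this rule degenerate.

\begin{corollary}\label{cor:select}
Assume (A) and (B). For some $\epsilon>0$, let $m_0\le(1-\epsilon)\pi^2N^2/(4L)$ and $m_0+k\ge(1+\epsilon)\pi^2N^2/(4L)$. With probability tending to one, either $\ell_1=\ell_0$ and $\hat\tau=1$, or the selected degree equals $m^*$. Every MBLE of degree $m^*$ reproduces the histogram, and its weighted integrated loss in \eqref{eq:chi} is at least $\{1-o_P(1)\}N/n$.
\end{corollary}

\section{Examples}\label{sec:example}
\subsection{Effective number of parameters}
Under (A) and (B), Theorems \ref{thm:sat} and \ref{thm:curve} give the following limits.
\begin{center}
\begin{tabular}{lccccc}\hline
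$m/m^*$&0.10&0.25&0.50&0.75&1\\ \hline
deviance$/N$&0.554&0.342&0.152&0.047&0\\
effective parameters$/N$&0.446&0.658&0.848&0.953&1\\ \hline
\end{tabular}
\end{center}

\subsection{Failure of the almost parametric rate}
Let $f$ be \emph{any} positive density with $2k$ continuous derivatives, $k\ge1$. Take $m=\lfloor n^{1/k}\rfloor$, as allowed in Theorem 6 of \citet{Guan15}, and $N=\lfloor(m\log n)^{1/2}\rfloor$ equal classes. For large $n$, (A) and (B) hold with $\gamma=1/(2k)$ and $r=2k$, and $u^2=4\{1-1/(2k)\}/\pi^2$. By \eqref{eq:chi}, with probability tending to one the chi-square loss of the fitted class probabilities is at least
$$c\,n^{-1+1/(2k)}(\log n)^{1/2}$$
for some $c>0$. The best approximation of degree $m$ is uniformly within $O(1/n)$ of $f$, so the same holds when the loss is measured from that approximation, as it is in that theorem. The bound $(\log n)^2/n$ stated there therefore fails for every such $f$, including the uniform density.

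\section{Concluding Remarks}
In the setting studied here, the flexibility of the Bernstein model depends on the ratio $m\log(n/N)/N^2$. This ratio determines the threshold for exact fit and uniqueness, the deviance, and the Hellinger loss on the classes.

We have not determined the sharp constant for unequal classes, for which Theorem \ref{thm:any} gives only a lower bound. Likewise \eqref{eq:chi} bounds the integrated loss only from below, since the fitted density may oscillate within a class. The results are asymptotic, and we make no claim about their accuracy for small $N$.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:unique}}
\begin{proof}
Any $N$ or fewer columns of $(a_{ij})$ are linearly independent. Indeed, a nontrivial combination of at most $N$ of the $\beta_{mj}$ equals $(1-x)^m$ times a polynomial in $x/(1-x)$ with at most $N$ terms. By Descartes' rule it has at most $N-1$ zeros in $(0,1)$, so it cannot integrate to zero over all $N$ classes.

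Let $m<m^*$. Since all $Y_i>0$, strict concavity shows that all MBLE's have the same fitted vector $\tilde{\bm\theta}\ne\bm Y$. Put $\rho_i=Y_i/\tilde\theta_i-1$. By the first-order conditions, every MBLE is supported on the set $\{j:\sum_i\rho_ia_{ij}=0\}$. As $\bm\rho\neq\bm0$, this set has at most $N-1$ elements. Its columns are independent, so $\tilde{\bm\theta}$ determines the MBLE.

Let $m\ge m^*+N$. Applying \eqref{eq:elevate} repeatedly to an exact fit of degree $m^*$ gives an exact fit $\bm p\in\Sm$ with at least $N+1$ positive entries. Some nonzero $\bm z$ supported on these entries satisfies $\sum_ja_{ij}z_j=0$ for all $i$. Summing over $i$ gives $\sum_jz_j=0$. Hence $\bm p+t\bm z$ is an exact fit for all small $|t|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}
If $\xi_1,\ldots,\xi_n$ are independent copies of a centered vector with covariance $\Sigma$ in a Euclidean space, then expanding $T=n^{-1}|\sum_l\xi_l|^2$ gives
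\begin{equation}\label{eq:quad}
\E T=\operatorname{tr}\Sigma,\qquad \operatorname{var}T\le n^{-1}\E|\xi_1|^4+2\operatorname{tr}\Sigma^2 .
\end{equation}

\begin{proof}
Put $m=\lfloor(1-\epsilon)N^2/\log(nN)\rfloor$ and $K=\lceil(1-\epsilon/2)N\rceil$. We show that the probability of an exact fit of degree $m$ tends to zero.

Give $\mathbb R^{m+1}$ the squared norm $(m+1)^{-1}\sum_jg_j^2$, and let $\mathcal M\bm g=\sum_jg_jB_{mj}\in L^2[0,1]$. Then $\mathcal M\mathcal M^*$ is the Bernstein--Durrmeyer operator. The Legendre polynomial of degree $k$ on $[0,1]$ is an eigenfunction of this operator, with eigenvalue $\lambda_k=0$ for $k>m$ and
$$\lambda_k=\prod_{l=1}^k\frac{m+1-l}{m+1+l}\quad\text{for }k\le m$$
\citep{Derriennic}. For $1\le k\le m$ we have $\lambda_k\le e^{-k(k+1)/(m+1)}\le e^{-k^2/m}$. Since $(1-\epsilon/2)^2>1-\epsilon$, it follows that $\lambda_K\le(nN)^{-1-c}$ for some $c>0$. Hence for each $\bm p\in\Sm$ there is a polynomial $Q$ of degree less than $K$ with
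\begin{equation}\label{eq:tail}
\int_0^1\{f_m(x;\bm p)-Q(x)\}^2dx\le\lambda_K(m+1)\sum_jp_j^2\le N^2(nN)^{-1-c}=o(N/n).
\end{equation}

Call class $i$ light if $n\theta_i<1$. For $n\ge2$, a light class is empty with probability at least $1/4$, and these events are negatively correlated. If there are at least $\sqrt N$ light classes, Chebyshev's inequality shows that some class is empty with probability at least $1-4/\sqrt N$. An exact fit is then impossible, because all $a_{ij}>0$.

Otherwise, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of the following vectors: $(\sqrt{\theta_i})_i$, the coordinate vectors of the light classes, and $(\theta_i^{-1/2}\int_{I_i}Q)_i$ for $\deg Q<K$. Its rank $\nu$ is at least $\epsilon N/3$ for large $N$. Put $T=n|\Pi(Y_i/\sqrt{\theta_i})_i|^2$. Since $\theta_i^{-1}(\int_{I_i}h)^2\le\delta^{-1}\int_{I_i}h^2$, an exact fit implies $T=o(N)$ by \eqref{eq:tail}. On the other hand, \eqref{eq:quad} applies with $\Sigma=\Pi$. Because $\Pi_{ii}=0$ for light classes, it gives
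$$\E T=\nu,\qquad\operatorname{var}T\le\sum_i\frac{\Pi_{ii}^2}{n\theta_i}+2\nu\le3\nu .$$
Thus $P(T\le\nu/2)\le12/\nu\to0$.
\end{proof}

\subsection{Two lemmas on oscillating functions}
From now on (A) holds, $m\asymp N^2/\log N$, and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. The symbol $\ngl$ denotes a quantity that is $O(N^{-b})$ for every $b$, uniformly in all indices. We write $\ii=\sqrt{-1}$ and
$$V(x)=x(1-x),\qquad t_i^*=(i-\tfrac12)/N,\qquad \eta=(N\log N/n)^{1/2},\qquad Z_i=N(Y_i-\theta_i).$$
On $\mathbb R^N$ we use the inner product $\ip gz=N^{-1}\sum_ig_iz_i$ and its norm $\|\cdot\|$. The vector of class averages of a function $h$ is $\bar h=(N\int_{I_i}h)_i$. The coefficient of $B_{dj}$ in a polynomial $h$ of degree at most $d$ is denoted by $[h]_{dj}$.

For nonrandom $g$, the quantity $\ip gZ$ is an average of $n$ independent centered variables, bounded by $2\sqrt N\|g\|$ and with variance at most $M\|g\|^2$. Since $\eta\to0$, Bernstein's inequality gives
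\begin{equation}\label{eq:noise}
P\big\{|\ip gZ|>C\|g\|(\log N/n)^{1/2}\big\}\le N^{-10}.
\end{equation}
We shall apply this to at most $O(N^2)$ vectors at a time. In particular, $\max_i|(\Pi Z)_i|=O_P(\eta)$ for any nonrandom orthogonal projection $\Pi$. We also use the inequality of \citet{Hoeffding}: a binomial or hypergeometric proportion based on $d$ draws deviates from its mean by at least $t$ with probability at most $2e^{-2dt^2}$.

The first lemma bounds the coefficients needed to produce an oscillation.

\begin{lemma}\label{lem:up}
Let $d\asymp N^2/\log N$, $0\le\omega\le\pi N$ and $\alpha\in\mathbb R$. There is a real polynomial $Q$ of degree at most $d$ such that $|Q|\le2$ on $[0,1]$ and, for all $i$ and $j$,
$$\bar Q_i=\cos\{\omega(t_i^*-\alpha)\}+\ngl,\qquad |[Q]_{dj}|\le2\exp\Big\{\frac{\omega^2V(j/d)}{2d}\Big\}.$$
\end{lemma}

\begin{proof}
The Taylor polynomial $T(x)=\sum_{k\le d}(\ii\omega x)^k/k!$ differs from $e^{\ii\omega x}$ on $[0,1]$ by at most $\omega^{d+1}/(d+1)!=\ngl$. Since $[x^k]_{dj}=\binom jk/\binom dk$,
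$$[T]_{dj}=\sum_{k=0}^j\binom jk(\ii\omega)^k\frac{(d-k)!}{d!}=\frac1{d!}\int_0^\infty e^{-t}t^{d-j}(t+\ii\omega)^jdt .$$
Put $x=j/d$ and $A=\omega\sqrt{V(x)}$. Move the path of integration to the segment from $0$ to $-\ii\omega x$, followed by the ray $t=s-\ii\omega x$, $s\ge0$. The segment contributes at most $\omega^{d+1}/d!=\ngl$. On the ray, the weighted arithmetic--geometric mean inequality gives
$$|t|^{d-j}|t+\ii\omega|^j=\big[(s^2+\omega^2x^2)^{1-x}\{s^2+\omega^2(1-x)^2\}^{x}\big]^{d/2}\le(s^2+A^2)^{d/2}.$$

Let $s_0=d(1-N^{-1/4})$. For $s\ge s_0$ we have $(s^2+A^2)^{1/2}\le s+A^2/(2s_0)$. Also $\int_0^\infty e^{-s}(s+b)^dds\le e^bd!$ for $b\ge0$. As $A^2/d=O(\log N)$, this part of the ray contributes at most $\exp\{A^2/(2d)+o(1)\}$. For $s<s_0$ we use $(s^2+A^2)^{1/2}\le s+A$. If $G$ is a gamma variable of shape $d+1$, this part contributes at most
$$e^AP(G\le s_0+A)\le\exp(A-cdN^{-1/2})=\ngl .$$

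Averaging over a class multiplies the midpoint value of $e^{\ii\omega x}$ by $\varsigma=\sin\{\omega/(2N)\}/\{\omega/(2N)\}\in[2/\pi,1]$. So $Q=\varsigma^{-1}\operatorname{Re}(e^{-\ii\omega\alpha}T)$ has the stated properties.
\end{proof}

The second lemma shows that each beta component damps an oscillation by the reciprocal factor.

\begin{lemma}\label{lem:down}
Fix $c_0>0$. Let $x_0\in[c_0,1-c_0]$, $c_0N\le\omega\le\pi N$ and $N^{-1}\log N\le\sigma\le N^{-3/4}$. Let $\mu$ be a positive measure of mass at most $N$ on $[x_0-N^{-1/3},x_0+N^{-1/3}]$, and put
$$w(z)=\int e^{-(z-t)^2/(2\sigma^2)}\mu(dt),\qquad w_i^+=\sup_{|x-t_i^*|\le1/N}w(x).$$
Then for $j=0,\ldots,m$,
$$\Big|\sum_{i=1}^Nw(t_i^*)e^{\ii\omega t_i^*}a_{ij}\Big|\le C\exp\Big\{-\frac{\omega^2V(x_0)}{2m}\Big\}\sum_{i=1}^Nw_i^+a_{ij}+\ngl .$$
\end{lemma}

\begin{proof}
Put $y=\omega V(x_0)/m\asymp N^{-1}\log N$, and
$$g(z)=w(z)\int_{-1/(2N)}^{1/(2N)}\beta_{mj}(z+t)dt,\qquad K(z)=\frac{e^{\ii\omega z}}{1+e^{2\pi\ii Nz}} .$$
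The function $g$ is entire and $g(t_i^*)=w(t_i^*)a_{ij}$. By the residue theorem, the sum on the left equals $-N\oint gK$, taken around the rectangle with corners $\pm\ii y$ and $1\pm\ii y$. Since $\omega\le\pi N$ and $Ny\to\infty$, we have $|K|\le1$ on the vertical sides and $|K|\le2e^{-\omega y}$ on the horizontal sides. On the whole contour, with $x=\operatorname{Re}z$,
$$|w(z)|\le e^{y^2/(2\sigma^2)}w(x)\le Cw(x),\qquad|\beta_{mj}(z+t)|\le(m+1)(1+2y+1/N)^m\le e^{CN}.$$
Where $|x-x_0|>N^{-1/5}$ we have $w(x)\le N\exp(-cN^{11/10})$. This part of the contour, which includes the vertical sides, contributes $\ngl$.

On the remaining part put $x'=x+t$. Then
$$|\beta_{mj}(x'\pm\ii y)|\le\beta_{mj}(x')\exp\Big[\frac{y^2}2\Big\{\frac j{x'^2}+\frac{m-j}{(1-x')^2}\Big\}\Big],$$
and the exponent is $O(\log N)$. If $|j/m-x'|>N^{-1/5}$, the right side is $\ngl$ by Hoeffding's inequality. Otherwise the exponent equals $my^2/\{2V(x_0)\}+o(1)$. Finally,
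$$-\omega y+\frac{my^2}{2V(x_0)}=-\frac{\omega^2V(x_0)}{2m},\qquad N\iint w(x)\beta_{mj}(x+t)\,dt\,dx\le\sum_iw_i^+a_{ij},$$
where the integral is over $|x-x_0|\le N^{-1/5}$ and $|t|\le1/(2N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sat}}
In both parts $m\sim\pi^2N^2/(4L)$ for every fixed $C_0$. The other constants therefore do not depend on $C_0$ once $n$ is large.

\begin{proof}[Proof of (i)]
Let $m=\lfloor\pi^2N^2/\{4(L+C_0)\}\rfloor$. Within distance $2N^{-1/2}$ of $1/2$, choose $\lfloor N^{1/4}\rfloor$ disjoint groups, each of $2\lfloor N^{1/4}\rfloor+1$ consecutive classes. Let $x_b$ be the center of group $b$, let $\sigma=N^{-1}\log N$, and put
$$w_b(x)=e^{-(x-x_b)^2/(2\sigma^2)},\qquad S_b=\sum_{i\text{ in group }b}(-1)^iw_b(t_i^*)Y_i .$$
Extending this sum to all $i$ changes it by $\ngl$. By \eqref{eq:noise}, with probability tending to one, $\delta/2\le NY_i\le2M$ for all $i$.

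Suppose that these bounds hold and that $\bm Y=\bm\theta(\bm p)$ for some $\bm p\in\Sm$. Apply Lemma \ref{lem:down} with $\omega=\pi N$ and with $\mu$ the unit mass at $x_b$, and average over $j$ with weights $p_j$. Here $e^{\ii\omega t_i^*}=-\ii(-1)^i$, $V(x_b)=1/4-O(1/N)$ and $\sum_iw_i^+\le C\log N$. We obtain
\begin{equation}\label{eq:necessary}
\max_b|S_b|\le Ce^{-(L+C_0)/2}\frac{\log N}{N}+\ngl\le C_1e^{-C_0/2}\frac{\log N}{\sqrt{nN}} .
\end{equation}

We show that sampling noise violates \eqref{eq:necessary}. Condition on the group totals, which all exceed $cnN^{-3/4}$ with probability tending to one. The variables $nS_b$ are then independent. Each is a sum of independent, identically distributed terms bounded by 1, one for each observation in the group. A term exceeds $1/2$ with probability at least $cN^{-1/4}\log N$, and the same bound holds for its being below $-1/2$. So the conditional variance $s_b^2$ of $nS_b$ is at least $c_1n\log N/N$.

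By the Berry--Esseen theorem and (A), the error of the normal approximation to $nS_b$ is at most $C/s_b\le N^{-\alpha}$ for some fixed $\alpha\in(0,1/5]$. The standard normal tail at $t=(\alpha\log N)^{1/2}$ exceeds $2N^{-\alpha}$. Using the tail on the side of the conditional mean, we find that $|nS_b|\ge ts_b$ has conditional probability at least $N^{-\alpha}$. There are $\lfloor N^{1/4}\rfloor$ independent groups, so with probability tending to one
$$\max_b|S_b|\ge(\alpha c_1)^{1/2}\frac{\log N}{\sqrt{nN}} .$$
This contradicts \eqref{eq:necessary} if $C_0$ is large. Hence $P(m^*>m)\to1$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $m=\lfloor\pi^2N^2/\{4(L-C_0)\}\rfloor$ and $\kappa=\pi^2N^2/(4m)=L-C_0+o(1)$. Take $\bm p^0$ as in \eqref{eq:p0}, and put $f_0=f_m(\cdot\,;\bm p^0)$ and $\Delta=\bar f-\bar f_0$.

The vectors $\bm e_0=(1)_i$ and $\bm e_k=(\sqrt2\cos\pi kt_i^*)_i$, $1\le k<N$, form an orthonormal basis. Lemma \ref{lem:up} gives polynomials $Q_k$ with $\bar Q_k=\bm e_k+\ngl$ and $|[Q_k]_{mj}|\le C\exp\{\kappa k^2/(2N^2)\}$. Define $\mathcal Sz=\sum_k\ip z{\bm e_k}Q_k$. Then $\overline{\mathcal Sz}=(I+\mathcal R)z$, where $\mathcal R$ has operator norm $\ngl$. The linear functional $z\mapsto[\mathcal Sz]_{mj}$ has squared norm
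$$\sum_{k<N}[Q_k]_{mj}^2\le C\sum_{k<N}e^{\kappa k/N}\le\frac{CNe^\kappa}{\kappa}\le Ce^{-C_0}\frac n{\log N}.$$

Let $h=\mathcal S(I+\mathcal R)^{-1}(Z+\Delta)$. By \eqref{eq:noise} and $\|\Delta\|=o(n^{-1/2})$, with probability tending to one we have $\max_j|[h]_{mj}|\le Ce^{-C_0/2}$. This is below $\delta/2$ if $C_0$ is large, and then $f_0+h$ has nonnegative coefficients. Its class averages are exactly $\bar f_0+Z+\Delta=N\bm Y$. In particular it integrates to one, so it is an exact fit of degree $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:curve}}
The theorem is the case $\Lambda=L$ of the following lemma. Indeed, an MBLE satisfies $D(\hat{\bm p})\le D(\bm q)$ and $\sum_j|\hat p_j-p_j^0|\le2$.

\begin{lemma}\label{lem:main}
Assume (A) and (B), let $m\asymp N^2/L$, and let $\bm p^0$ satisfy \eqref{eq:p0}. Let $\Lambda\le L$ be a nonrandom sequence with $4m\Lambda/(\pi^2N^2)\to v^2$, where $0<v<\infty$.

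(a) There is a random $\bm q\in\Sm$ such that $2nD(\bm q)/N\to\Phi(v)$ in probability and
$$\max_j|q_j/p_j^0-1|=o_P(e^{(\Lambda-L)/2}),\qquad\max_i|Y_i/\theta_i(\bm q)-1|=O_P(\eta).$$

(b) Suppose that a random $\hat{\bm p}\in\Sm$ satisfies
$$\sum_j|\hat p_j-p_j^0|=O_P(e^{(\Lambda-L)/2}),\qquad D(\hat{\bm p})\le D(\bm q)+o_P(N/n).$$
Then \eqref{eq:dev}--\eqref{eq:chi} hold with $v$ in place of $u$.
\end{lemma}

\begin{proof}
Note that $\Lambda\asymp L$. We keep the notation $f_0=f_m(\cdot\,;\bm p^0)$ and $\Delta=\bar f-\bar f_0$.

\medskip\noindent\emph{Step 1: local frequencies.}
Divide the classes into $\lceil N^{1/3}\rceil$ blocks of consecutive classes, whose sizes $N_b$ differ by at most one. Block $b$ covers an interval $J_b$ with left end $\alpha_b$ and midpoint $x_b$. We include $0$ in the first interval. For $0\le k<N_b$ put $\omega_{bk}=\pi kN/N_b$. Let $\bm e_{bk}$ be the unit vector that vanishes outside block $b$ and is a positive multiple of $\cos\{\omega_{bk}(t_i^*-\alpha_b)\}$ on it. The multiple is at most $(2N/N_b)^{1/2}$, and these vectors form an orthonormal basis.

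Call a class an \emph{edge class} if its midpoint is within $2N^{-1/2}$ of an end of its block. There are $O(N^{5/6})$ edge classes. Hence a vector whose entries are uniformly $O_P(\eta)$ on the edge classes and $\ngl$ elsewhere has squared norm $o_P(N/n)$.

Let $\Pi_+$ and $\Pi_-$ be the projections onto the spans of those $\bm e_{bk}$ for which $\omega_{bk}^2V(x_b)/m$ exceeds $\Lambda+\sqrt L$ and $\Lambda-\sqrt L$, respectively. In either case, the fraction of such $k$ in block $b$ is $(1-v/\{2\sqrt{V(x_b)}\})_+$ up to a uniform $o(1)$. By \eqref{eq:Phi}, $\operatorname{rank}(\Pi_\pm)/N\to\Phi(v)$.

Let $F$ be the diagonal matrix with entries $F_i=f(x_b)$ on block $b$, and put $\|z\|_F^2=\ip z{F^{-1}z}$. Then $F$ commutes with $\Pi_\pm$, and $N\theta_i/F_i\to1$ uniformly. The vector $F^{-1/2}Z$ is an average of $n$ independent centered vectors of squared norm at most $CN$. Their covariance operator is $\operatorname{diag}(N\theta_i/F_i)$ minus a bounded operator of rank one. So for any orthogonal projection $\Pi$ commuting with $F$, \eqref{eq:quad} shows that $n\|\Pi Z\|_F^2$ has mean $\operatorname{rank}(\Pi)+o(N)$ and variance $O(N)$. Therefore
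\begin{equation}\label{eq:energy}
\frac nN\|\Pi_\pm Z\|_F^2\to\Phi(v),\qquad\frac nN\|(I-\Pi_\pm)Z\|_F^2\to1-\Phi(v)
\end{equation}
in probability.

\medskip\noindent\emph{Step 2: a mixture that fits the low frequencies.}
Put $d'=\lfloor N^{3/2}\rfloor$, $d=m-d'$ and $\chi_b=\sum_{l:\,l/d'\in J_b}B_{d'l}$. The $\chi_b$ are nonnegative and sum to one. By Hoeffding's inequality, $\chi_b=1-\ngl$ on the classes of block $b$ that are not edge classes. Let $Q_{bk}$ be the polynomial of degree at most $d$ from Lemma \ref{lem:up}, scaled so that $\bar Q_{bk}=\bm e_{bk}+\ngl$ on block $b$. Define
$$h={\sum_{b,k}}'\ip Z{\bm e_{bk}}\,\chi_bQ_{bk},$$
where the prime restricts the sum to pairs with $\omega_{bk}^2V(x_b)/m\le\Lambda-\sqrt L$.

Since $|Q_{bk}|\le C(N/N_b)^{1/2}$ and $\sum_b\chi_b=1$, each $\bar h_i$ is a linear functional of $Z$ with squared norm at most $CN$. Thus $\max_i|\bar h_i|=O_P(\eta)$. Outside the edge classes, $\bar h=(I-\Pi_-)Z+\ngl$. Hence
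\begin{equation}\label{eq:fit}
\|\bar h-(I-\Pi_-)Z\|^2=o_P(N/n).
\end{equation}
As $\Pi_-\bm1=0$ and $\ip Z{\bm1}=0$, this also gives $\int_0^1h=o_P(e^{-L/2})$.

We now bound the coefficients of $h$. Fix $j$, and let $U$ be hypergeometric, with $P(U=l)=\binom{d'}l\binom d{j-l}/\binom mj$. Multiplying the basis polynomials gives
$$[\chi_bQ_{bk}]_{mj}=\E\big(1\{U/d'\in J_b\}\,[Q_{bk}]_{d,j-U}\big).$$
All coefficients of $Q_{bk}$ are at most $N^C$ in absolute value, and $P(|U/d'-j/m|>N^{-1/2})=\ngl$. Outside this event, $U/d'\in J_b$ implies $(j-U)/d=x_b+O(N^{-1/3})$. The exponent in Lemma \ref{lem:up} is then $\omega_{bk}^2V(x_b)/(2m)+o(1)$. So, for the pairs in the primed sum,
$$|[\chi_bQ_{bk}]_{mj}|\le C(N/N_b)^{1/2}e^{(\Lambda-\sqrt L)/2}P(U/d'\in J_b)+\ngl .$$
The sum of the squares over these pairs is at most $CNe^{\Lambda-\sqrt L}$. By \eqref{eq:noise},
$$\max_j|[h]_{mj}|=O_P\big(\eta\,e^{(\Lambda-\sqrt L)/2}\big)=o_P(e^{(\Lambda-L)/2}).$$

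Since $\Lambda\le L$, it follows from \eqref{eq:p0} that, with probability tending to one, $f_0+h-\int h=f_m(\cdot\,;\bm q)$ for some $\bm q\in\Sm$ with positive entries. On the exceptional event put $\bm q=\bm p^0$. This $\bm q$ satisfies the stated bound on $q_j/p_j^0$. The vector
$$N\{\bm Y-\bm\theta(\bm q)\}=Z+\Delta-\bar h+\Big(\int h\Big)\bm1$$
has entries uniformly $O_P(\eta)$. By \eqref{eq:fit}, its squared distance from $\Pi_-Z$ is $o_P(N/n)$. A Taylor expansion now gives $2D(\bm q)=\|\Pi_-Z\|_F^2+o_P(N/n)$. Together with \eqref{eq:energy}, this proves (a).

\medskip\noindent\emph{Step 3: a certificate from the high frequencies.}
Shorten $J_b$ by $N^{-1/2}$ at each end. Let $w_b$ be the convolution of the indicator of the shortened interval with the normal density of standard deviation $N^{-3/4}$. Then $0\le w_b\le1$. Also $w_b=\ngl$ within distance $1/N$ of the complement of $J_b$, and $w_b(t_i^*)=1-\ngl$ for the classes of block $b$ that are not edge classes. For $i$ in block $b$ put
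$$\rho_i=w_b(t_i^*)(\Pi_+Z)_i/F_i .$$
Then
\begin{equation}\label{eq:rho}
\max_i|\rho_i|=O_P(\eta),\qquad\|\bm\rho-F^{-1}\Pi_+Z\|^2=o_P(N/n).
\end{equation}

A pair $(b,k)$ that occurs in $\Pi_+$ has $\omega_{bk}^2V(x_b)\ge cN^2$. Hence $\omega_{bk}\ge cN$, and $x_b$ is bounded away from $0$ and $1$. Lemma \ref{lem:down} therefore applies and gives
$$\Big|\sum_iw_b(t_i^*)(\bm e_{bk})_i\,a_{ij}\Big|\le C(N/N_b)^{1/2}e^{-(\Lambda+\sqrt L)/2}\int_{J_b}\beta_{mj}+\ngl .$$
The sum of the squares over these pairs is at most $CNe^{-\Lambda-\sqrt L}$. By \eqref{eq:noise},
$$\max_j\Big|\sum_i\rho_ia_{ij}\Big|=O_P\big(\eta\,e^{-(\Lambda+\sqrt L)/2}\big)=o_P(e^{-(\Lambda+L)/2}).$$
Write $\hat\theta_i=\theta_i(\hat{\bm p})$. By the first assumption in (b), and because $e^{-L}=N/n$,
\begin{equation}\label{eq:blind}
\sum_i\rho_i(\hat\theta_i-\theta_i)=\sum_j(\hat p_j-p_j^0)\sum_i\rho_ia_{ij}-\ip{\bm\rho}\Delta=o_P(N/n).
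\end{equation}

\medskip\noindent\emph{Step 4: deviance and loss.}
Work on the event $\max_i|\rho_i|<1/2$, and put $\theta_i^\dagger=Y_i/(1+\rho_i)$. Direct expansion verifies the identity
\begin{equation}\label{eq:gap}
D(\hat{\bm p})=\sum_i\{Y_i\log(1+\rho_i)-\rho_i\hat\theta_i\}+\sum_i(1+\rho_i)\Big\{\theta_i^\dagger\log\frac{\theta_i^\dagger}{\hat\theta_i}-\theta_i^\dagger+\hat\theta_i\Big\}.
\end{equation}
By \eqref{eq:energy}, \eqref{eq:rho} and \eqref{eq:blind}, the first sum equals
$$\ip{\bm\rho}Z-\tfrac12\ip{\bm\rho}{F\bm\rho}+o_P(N/n)=\tfrac12\|\Pi_+Z\|_F^2+o_P(N/n)=\frac N{2n}\{\Phi(v)+o_P(1)\}.$$
The second sum is at least $\frac12H^2(\bm\theta^\dagger,\hat{\bm\theta})$, because $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Comparing \eqref{eq:gap} with (a) and the second assumption in (b), we obtain \eqref{eq:dev} and also
\begin{equation}\label{eq:close}
H^2(\bm\theta^\dagger,\hat{\bm\theta})=o_P(N/n).
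\end{equation}

Let $g_i=\theta_i^\dagger/\theta_i-1=\{Z_i/(N\theta_i)-\rho_i\}/(1+\rho_i)$. Then $\max_i|g_i|=O_P(\eta)$ and $\|g-F^{-1}(I-\Pi_+)Z\|^2=o_P(N/n)$. By \eqref{eq:energy},
$$W:=\sum_i\theta_ig_i^2=\frac Nn\{1-\Phi(v)+o_P(1)\},\qquad4H^2(\bm\theta^\dagger,\bm\theta)=\{1+o_P(1)\}W.$$
Now \eqref{eq:close} and the triangle inequality give \eqref{eq:hell}.

Finally, $|b-a|\le2\sqrt a\,|\sqrt b-\sqrt a|+(\sqrt b-\sqrt a)^2$. With \eqref{eq:close} and the Cauchy--Schwarz inequality, this gives $\sum_ig_i(\hat\theta_i-\theta_i^\dagger)=o_P(N/n)$. Hence
$$\{W+o_P(N/n)\}^2=\Big\{\sum_ig_i(\hat\theta_i-\theta_i)\Big\}^2\le W\sum_i\frac{(\hat\theta_i-\theta_i)^2}{\theta_i}.$$
As $\Phi(v)<1$, the second inequality in \eqref{eq:chi} follows. The first is the Cauchy--Schwarz inequality on each class.
\end{proof}

\subsection{Proof of Theorem \ref{thm:em}}
\begin{proof}
Write $\bm p'$ for the EM update of $\bm p$, and $\KL$ for the Kullback--Leibler divergence. For $\bm p,\bm q\in\Sm$ with positive entries,
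\begin{equation}\label{eq:em}
D(\bm p)-D(\bm p')\ge\KL(\bm p'\|\bm p),\qquad\sum_jq_j'\log\frac{p_j'}{p_j}\ge D(\bm p)-D(\bm q).
\end{equation}
Inequalities of this kind go back to \citet{CT}; see also \citet{AKL}. For the first, apply Jensen's inequality to
$$\log\frac{\theta_i(\bm p')}{\theta_i(\bm p)}=\log\sum_j\frac{a_{ij}p_j}{\theta_i(\bm p)}\,\frac{p_j'}{p_j}$$
and sum with weights $Y_i$. For the second, put $\pi_{ij}=Y_ia_{ij}q_j/\{\theta_i(\bm q)q_j'\}$. Then $\sum_i\pi_{ij}=1$, $\sum_jq_j'\pi_{ij}=Y_i$, and
$$\frac{p_j'}{p_j}=\frac{q_j'}{q_j}\sum_i\pi_{ij}\frac{\theta_i(\bm q)}{\theta_i(\bm p)} .$$
Jensen's inequality gives $\sum_jq_j'\log(p_j'/p_j)\ge\KL(\bm q'\|\bm q)+D(\bm p)-D(\bm q)$, which suffices.

We check the assumptions of Lemma \ref{lem:main}(b) with $\Lambda=\min(L,\log s)$, so that $v=u\sqrt{\min(a,1)}$. We have $D(\bm p^0)\le C\|Z+\Delta\|^2=O_P(N/n)$. The first inequality in \eqref{eq:em}, with the Pinsker and Cauchy--Schwarz inequalities, gives
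$$\sum_j|p_j^{(s)}-p_j^0|\le\min\big[2,\{2sD(\bm p^0)\}^{1/2}\big]=O_P(e^{(\Lambda-L)/2}).$$

Take $\bm q$ from Lemma \ref{lem:main}(a), and sum the second inequality in \eqref{eq:em} over the first $s$ iterations. Since $D$ does not increase along the iterations,
$$s\{D(\bm p^{(s)})-D(\bm q)\}\le\sum_jq_j'\log\frac{p_j^{(s)}}{p_j^0}\le\KL(\bm q'\|\bm p^0)\le\max_j|q_j'/p_j^0-1|^2 .$$
Each $q_j'/q_j$ is a weighted average of the ratios $Y_i/\theta_i(\bm q)$, so it equals $1+O_P(\eta)$ uniformly in $j$. Since $\eta^2=o(e^{\Lambda-L})$, the right side is $o_P(e^{\Lambda-L})$. As $s\ge e^\Lambda$, we conclude that $D(\bm p^{(s)})\le D(\bm q)+o_P(N/n)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:select}}
\begin{proof}
By Theorem \ref{thm:sat}, $m_0<m^*<m_0+k$ with probability tending to one. On this event $\ell_k>\ell_0$, and $\ell_\tau=\ell_k$ exactly when $m_0+\tau\ge m^*$. If $\ell_1=\ell_0$, then $R(1)=\infty$ and $\hat\tau=1$. Otherwise $R(\tau)$ is finite for $m_0+\tau<m^*$ and equals $\infty$ at $m_0+\tau=m^*$, so the selected degree is $m^*$. At that degree every MBLE has fitted probabilities $\bm Y$. Its weighted integrated loss is thus at least $\sum_i(Y_i-\theta_i)^2/\theta_i$, which is $\{1+o_P(1)\}N/n$ by \eqref{eq:quad}.
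\end{proof}

\begin{thebibliography}{99}
\bibitem[Aubin-Frankowski et~al.(2022)]{AKL} Aubin-Frankowski, P.-C., Korba, A. and L\'eger, F. (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. \emph{Advances in Neural Information Processing Systems} 35.
\bibitem[Costantini(1986)]{Costantini} Costantini, P. (1986). On monotone and convex spline interpolation. \emph{Math. Comp.} 46, 203--214.
\bibitem[Csisz\'ar and Tusn\'ady(1984)]{CT} Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl. 1, 205--237.
\bibitem[Derriennic(1981)]{Derriennic} Derriennic, M.-M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31, 325--343.
\bibitem[Ghosal(2001)]{Ghosal} Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. \emph{Ann. Statist.} 29, 1264--1280.
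\bibitem[Guan(2014)]{Guan14} Guan, Z. (2014). Efficient and robust density estimation using Bernstein type polynomials. arXiv:1404.7084.
\bibitem[Guan(2015)]{Guan15} Guan, Z. (2015). Bernstein polynomial model for grouped continuous data. arXiv:1506.06330. (Theorem and section numbers refer to the arXiv text.)
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Landau and Pollak(1962)]{LP} Landau, H. J. and Pollak, H. O. (1962). Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. \emph{Bell System Tech. J.} 41, 1295--1336.
\bibitem[Lindsay(1983)]{Lindsay} Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
\bibitem[Lindsay and Roeder(1993)]{LR} Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} 21, 139--147.
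\bibitem[Lorentz(1963)]{Lorentz} Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. \emph{Math. Ann.} 151, 239--251.
\bibitem[Mordant et~al.(2026)]{Mordant} Mordant, G., Evans, L., Silva-S\'anchez, D., Cossio, P. and Lederman, R. (2026). On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688.
\bibitem[Polyanskiy and Wu(2020)]{PW} Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\bibitem[Vinayak et~al.(2019)]{Vinayak} Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of the 36th International Conference on Machine Learning}.
\bibitem[Wood(1992)]{Wood} Wood, G. R. (1992). Binomial mixtures and finite exchangeability. \emph{Ann. Probab.} 20, 1167--1173.
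\bibitem[Zhang and Volgushev(2026)]{ZV} Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
\end{thebibliography}
\end{document}
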